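# Adaptive weights smoothing with a fixed threshold for sliding windows and plateau kernels with polynomial tails

Claude

*Autonomous unpublished manuscript*

**Summary:** Polzehl and Spokoiny (2000) proved that, on a constant image with $n$ pixels, adaptive weights smoothing returns the sample mean with high probability if its threshold satisfies $\lambda^2\ge(8+\delta)\log n$. We show that a threshold independent of $n$ suffices if the kernel equals one on $[-1,1]$, is Gevrey smooth and has a polynomial tail. The result holds on regular grids of any dimension, for independent sub-Gaussian errors of known scale, and for balls around the pixels whose radii grow by a bounded factor larger than two. For large $\lambda$ and windows of equal size, the failure probability is at most $\exp\{-(1-\delta)\lambda^2/4\}$ for all $n$. The same bound holds within any one window at any iteration, and there the constant $1/4$ is optimal. These statements concern the procedure without its control step. Including that step adds a vanishing term if its critical value is a large enough power of $\log n$.

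**Keywords:** adaptive smoothing; propagation condition; data-dependent weights; description length; Peierls argument.

## 1 Introduction

Adaptive weights smoothing (AWS), due to Polzehl and Spokoiny (2000), restores an image by repeated averaging over growing windows. A pixel is down-weighted when its current estimate differs from the estimate at the center by more than $\lambda$ standard deviations. A small $\lambda$ makes the method sensitive to edges, but it may also split a homogeneous region at random. Free averaging within a homogeneous region is known as *propagation*.

The basic result is Proposition 3.1 of that paper. It treats a constant image, Gaussian noise, the uniform kernel and windows of equal size. The probability that some weight differs from one during $k^*$ iterations is bounded by

$$
\tfrac12Cn^2e^{-\lambda^2/4}+\tfrac12nk^*(k^*+1)e^{-\eta^2/2}, \tag{1}
$$

where $\eta$ is the critical value of a control step. So the final estimate is the sample mean with high probability if $\lambda^2\ge(8+\delta)\log n$ and $\eta^2\ge(2+\delta)\log n$. The recommended default, however, is one value of $\lambda$ for all image sizes.

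To our knowledge this gap has not been closed in the literature. Polzehl and Spokoiny (2006) calibrate $\lambda$ by simulation, so that the global model is reached with a prescribed probability under homogeneity. Their theory uses a logarithmic threshold and rests in part on assuming that the weights are independent of the observations. Becker and Mathé (2013) and Becker (2013) drop that assumption and the analog of the control step. They take a propagation condition as a hypothesis, to be checked numerically. Li et al. (2011) and Zhu et al. (2014) study related methods as the number of replicated images grows.

In this paper we remove the factor $n^2$ from the first term of (1), at an arbitrarily small cost in the exponent, for the event that the final estimate is not the sample mean. With a fixed $\lambda$, many tests fail in the early iterations. We prove that the procedure repairs these failures. The weights and the averages use the same data, and the windows are ordinary balls centered at the pixels.

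Three of our conditions differ from those behind (1). The uniform kernel is replaced by a smooth one with a polynomial tail. The radii must grow by a factor larger than two. The control step is either omitted or run with a larger $\eta$. On the other hand, the errors need not be Gaussian.

Section 2 describes the procedure and the conditions. Section 3 states the results, and Section 4 lists what remains open. The proofs are in the appendix.

### 1.1 Model

Let $\mathcal X=\{0,1/L,\dots,(L-1)/L\}^d$ and $n=L^d$. We observe

$$
Y_x=f(x)+\varepsilon_x,\quad x\in\mathcal X,\qquad \boldsymbol E e^{\zeta\varepsilon_x}\le e^{\sigma^2\zeta^2/2}\quad\text{for all real }\zeta. \tag{2}
$$

The errors are independent and $\sigma$ is known. The distance $|x-y|$ is either Euclidean or its periodic version on the unit torus. In the periodic case all balls of a given radius contain equally many points, as assumed for (1).

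## 2 Adaptive weights smoothing

### 2.1 Preliminaries

We first explain the argument informally. Suppose that noise has separated a small patch from its surroundings. With a polynomial tail, every surrounding pixel keeps some weight. The number of these pixels grows geometrically, so they should soon outweigh the patch.

The danger is that the weights meanwhile adapt to the signs of the errors, so that the disturbance spreads. To exclude this, fix a small set $J$ and condition on all errors outside it. If the radii grow by a factor larger than two, the pixels influenced so far by $J$ lie well inside the next window of every point of $J$. The errors in $J$ therefore act on the estimates in $J$ only through a few smooth functions, which are common to all points of $J$. These functions have short descriptions, and weights with a short description cannot fit the noise well. It then remains to count the possible clusters of failures.

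The general tools are borrowed. Description length was used to control data reuse by Dwork et al. (2015). Coding smooth functions by local polynomials goes back to Kolmogorov and Tikhomirov (1959), and counting clusters to Peierls (1936).

### 2.2 Parameters of the procedure

The windows are $U_k(x)=\{y\in\mathcal X:|y-x|\le h_k\}$.

**(U)** We have $1/(2L)\le h_0\le1$ and $b\le h_k/h_{k-1}\le b'$, with constants $2<b\le b'$. The last index $k^*$ is the first $k$ with $h_k\ge\sqrt d$.

Thus $U_{k^*}(x)=\mathcal X$, and the start $U_0(x)=\{x\}$ is allowed. Put

$$
N_k(x)=\#U_k(x),\qquad N_k=\max_xN_k(x),\qquad \chi=\max_{k,x}N_k/N_k(x).
$$

In the periodic case $\chi=1$. In general $\chi$ is bounded in terms of $d$.

**(K)** The kernel $K$ is even, infinitely differentiable, nonincreasing on $[0,\infty)$ and equal to one on $[-1,1]$. For some $c_K>0$, $\beta\ge1$ and $s\ge1$,

$$
K(\zeta)\ge c_K(1+|\zeta|)^{-\beta},\qquad |K^{(j)}(\zeta)|\le(2j)^{sj}(1+|\zeta|)^{-j},\quad j\ge1 .
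$$

For any $\tau>0$ and any integer $p\ge1$, an example with $\beta=2p$ is

$$
K(\zeta)=1-\exp\{-\tau(\zeta^2-1)^{-p}\}\,\mathbf 1(|\zeta|>1). \tag{3}
$$

This kernel is integrable, so it belongs to the class admitted in Section 2.2 of Polzehl and Spokoiny (2000). It tends pointwise to the uniform kernel as $\tau\to0$.

### 2.3 The procedure

Let $\bar f_k(x)$ be the plain mean of the observations in $U_k(x)$, and let $\bar Y$ be the mean of all observations.

**Initialization:** Put $w_0\equiv1$, $\widehat f_0=\bar f_0$ and $\widehat s_0^2(x)=\sigma^2/N_0(x)$.

**Adaptation:** For $k\ge1$, with $y$ running over $U_k(x)$, compute

$$
w_k(x,y)=K\Big(\frac{\widehat f_{k-1}(x)-\widehat f_{k-1}(y)}{\lambda\widehat s_{k-1}(x)}\Big),\quad
\widehat f_k(x)=\frac{\sum_yw_k(x,y)Y_y}{\sum_yw_k(x,y)},\quad
\widehat s_k^2(x)=\frac{\sigma^2\sum_yw_k^2(x,y)}{\big(\sum_yw_k(x,y)\big)^2}.
$$

**Control:** If $|\widehat f_k(x)-\widehat f_{k'}(x)|>\eta\widehat s_{k'}(x)$ for some $k'<k$, restore at $x$ the values of iteration $k-1$. The choice $\eta=\infty$ omits this step.

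**Stopping:** The iteration is run until $k=k^*$.

## 3 Properties

Model (2) and condition (U) are assumed throughout. The letters $C$ and $c$ denote positive constants that depend only on $d,b,b'$ and $K$, and may change from line to line.

### 3.1 Estimation inside a homogeneous region

We begin with the event considered in (1), that no weight is ever reduced. A standard chaining argument gives its exact threshold. It shows that no proof based on this event can dispense with the logarithm.

**Proposition 3.1** *Let $f\equiv a$ and $\delta\in(0,1)$, and let the distance be periodic. Let $K$ be any kernel with values in $[0,1]$ that equals one exactly on $[-1,1]$, for instance the uniform kernel. As $n\to\infty$, each of the following holds with probability tending to one.*

*(i) If $\lambda^2\ge(4+\delta)\log n$ and $\eta^2\ge(2+\delta)\log n$, all weights equal one and the control step never rejects.*

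*(ii) If $\lambda^2\le(4-\delta)\log n$, $N_0=1$ and the errors are $\mathcal N(0,\sigma^2)$, some weight $w_1(x,y)$ is smaller than one.*

The main result shows that the estimate recovers from such failures. Put $\kappa=1/(8+64\beta)$.

**Theorem 3.2** *Let $f\equiv a$ and $\eta=\infty$, and assume (K). For every $\delta\in(0,1)$ there is a number $\lambda_0$, depending only on $d,b,b',K$ and $\delta$, with the following property. Let $\lambda\ge\lambda_0$ and*

$$
\gamma=\exp\Big\{-\frac{(1-\delta)\lambda^2}{2+2\chi}\Big\}.
$$

*Then, for all $n$, all $k\le k^*$ and all $x\in\mathcal X$:*

*(i) with probability at least $1-\gamma$, we have $w_k(y,y')=1$ for all $y\in U_k(x)$ and $y'\in U_k(y)$;*

*(ii) for all $\zeta>0$,*

$$
\boldsymbol P\Big(\max_{y\in U_k(x)}|\widehat f_k(y)-a|>\zeta\sigma N_k^{-1/2}\Big)\le C\exp(-c\zeta^\kappa);
$$

*(iii)* $\boldsymbol E\max_{y\in U_k(x)}|\widehat f_k(y)-\bar f_k(y)|^2\le\gamma\sigma^2/N_k$.

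At the last iteration, one window is the whole image.

**Corollary 3.3** *Under the conditions of Theorem 3.2,*

$$
\boldsymbol P\big(\widehat f_{k^*}(x)=\bar Y\text{ for all }x\big)\ge1-\gamma,\qquad
\boldsymbol E\max_x|\widehat f_{k^*}(x)-a|^2\le(1+\sqrt\gamma)^2\,\frac{\sigma^2}n .
$$

*For finite $\eta$, the first bound holds with $\gamma+Cn\exp(-c\eta^\kappa)$ in place of $\gamma$. This remains true if $K$ is also set to zero outside $[-\eta,\eta]$.*

So one value of $\lambda$ gives the global model with a prescribed probability for all image sizes. Any sequence $\lambda_n\to\infty$, however slow, gives it with probability tending to one. The term due to the control step vanishes for $\eta\ge C(\log n)^{1/\kappa}$ with $C$ large.

For $\chi=1$, the constant $1/4$ in the exponent of Theorem 3.2(i) cannot be increased. Let $\Phi$ be the standard normal distribution function.

**Proposition 3.4** *Let $f\equiv a$ and $\eta=\infty$. Let the distance be periodic, the errors $\mathcal N(0,\sigma^2)$, and $K$ as in Proposition 3.1. If $2h_{k-1}+1/L\le h_k\le1/2$, then at one of the iterations $k-1$ and $k$ the event in Theorem 3.2(i) fails with probability at least $\frac23\Phi(-\lambda/\sqrt2)$.*

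### 3.2 The case of many regions

The theorem applies locally to a piecewise constant image. Suppose that $f=a_m$ on a region $A_m$. Let $A^\circ_{m,k}$ be the set of $x$ such that all design points within distance $h_0+\dots+h_k$ of $x$ belong to $A_m$.

**Proposition 3.5** *Let $K,\eta,\lambda$ and $\gamma$ be as in Theorem 3.2, and let $x\in A^\circ_{1,k}$. Then*

$$
\boldsymbol E|\widehat f_k(x)-a_1|^2\le(1+\sqrt\gamma)^2\sigma^2/N_k(x).
$$

*If also $k<k^*$, $y\in A^\circ_{2,k}\cap U_{k+1}(x)$ and $\Delta=|a_1-a_2|N_k(x)^{1/2}/\sigma$, then*

$$
\boldsymbol P\Big(w_{k+1}(x,y)\le K\Big(\frac{\Delta}{2\lambda}\Big)\Big)\ge1-2\gamma-\exp\Big\{-\frac{\Delta^2}{8+8\chi}\Big\}.
$$

For a given pair of this kind, a small weight thus requires a standardized contrast of order $\lambda$ rather than $\sqrt{\log n}$. The proposition says nothing about points closer to an edge.

## 4 Conclusions

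For kernels satisfying (K) and radii satisfying (U), AWS propagates with a threshold that does not depend on the image size. Without the control step, the final risk on a constant image is at most $(1+\sqrt\gamma)^2\sigma^2/n$, even in the maximum norm.

We have not evaluated $\lambda_0$, so the theorem does not certify a particular value such as $\lambda=3$. For fixed $\lambda$, it does not cover the uniform or the Gaussian kernel, growth factors $b\le2$, an estimated variance, or a control step with $\eta^2$ of order $\log n$. The behavior next to an edge also remains open.

## Appendix: Proofs

Except in the proof of Proposition 3.5, we take $f\equiv0$ and $\sigma=1$ without loss of generality. In the lemmas, $\lambda\ge2$. We write $\|\cdot\|$ for the Euclidean norm of a vector indexed by pixels. By (2), every nonrandom vector $v$ satisfies

$$
\boldsymbol P(|\langle v,\varepsilon\rangle|>\zeta\|v\|)\le2e^{-\zeta^2/2}. \tag{4}
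$$

Euclidean balls form a Vapnik–Chervonenkis class. So do periodic balls, which are traces of unions of $3^d$ Euclidean balls. We use the following consequence (Dudley, 1978; van der Vaart and Wellner, 1996, Theorem 2.6.4).

**(VC)** For a finite set $J$ and $0<\tau\le1$, the indicators of balls, restricted to $J$, have a net of radius $\tau\sqrt{\#J}$ consisting of at most $(2/\tau)^C$ of them.

### Blocks

By (U), $c(Lh_k)^d\le N_k(x)\le C(Lh_k)^d$. Hence $N_{k-t}\le C2^{-t}N_k$. Define $g\in(0,1/2)$ by $1-2g=1/(b-1)$. By induction, the weights and estimates at $x$ in iteration $k$ depend only on observations within distance

$$
h_0+\dots+h_k\le(1-2g)h_{k+1} \tag{5}
$$

of $x$, where the inequality applies for $k<k^*$.

Let $\ell_k$ be the largest of $1,\frac12,\frac14,\dots$ with $\sqrt d\,\ell_k\le gh_k$. A *block of level $k$* is a nonempty intersection of $\mathcal X$ with a half-open dyadic cube of side $\ell_k$. Blocks of different levels are regarded as different objects. The partitions into blocks are nested. A block of level $k$ has diameter at most $gh_k$ and at least $cN_k$ points. So there are at most $Cn$ blocks in all, and a ball of radius $Ch_k$ meets a bounded number of blocks of level $k$.

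For a block $Q$ of level $k$, fix a point $x_Q\in Q$ and put

$$
V(Q)=\bigcup_{x\in Q}U_k(x),\qquad I(Q)=\{y\in\mathcal X:|y-x_Q|\le(1-g)h_k\}.
$$

Points outside $I(Q)$ are farther than $(1-2g)h_k$ from $Q$. Together with (5), this gives the property for which we need $b>2$.

**(I)** We have $Q\subset I(Q)\subset U_k(x)$ for all $x\in Q$. For $k\ge1$ and $y\notin I(Q)$, the estimate $\widehat f_{k-1}(y)$ does not depend on the errors in $Q$.

For $k\ge1$, the *children* of $Q$ are the blocks of level $k-1$ that meet $V(Q)$. They include the blocks of level $k-1$ contained in $Q$. A block has at most $C$ children. All descendants of $Q$ lie within distance $3h_k$ of $Q$, so a block has at most $C$ ancestors at each level.

Call $Q$ *clean* if $w_k(x,y)=1$ for all $x\in Q$ and $y\in U_k(x)$, and *dirty* otherwise. Blocks of level zero are clean.

**Lemma 1** *For a block $Q$ of level $k\ge1$, let $\mathcal E(Q)$ be the event that*

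$$
|\bar f_{k-1}(x)-\bar f_{k-1}(y)|>\lambda N_{k-1}(x)^{-1/2}\quad\text{for some }x\in Q,\ y\in U_k(x).
$$

*Then $\boldsymbol P(\mathcal E(Q))\le\exp\{C\lambda-\lambda^2/(2+2\chi)\}$.*

**Proof.** Write $N_{k-1}(x)^{1/2}(\bar f_{k-1}(x)-\bar f_{k-1}(y))=\langle v_{xy},\varepsilon\rangle$. Then $\|v_{xy}\|^2\le1+\chi$. All windows involved have at least $cN_{k-1}$ points and lie in one set of at most $CN_{k-1}$ points. So $v_{xy}$ is a $CN_{k-1}^{-1/2}$-Lipschitz function of the two window indicators. By (VC), for each $q\ge0$ the set of these vectors contains a net $\mathcal V_q$ of radius $2^{-q}/\lambda$ and size at most $(2^q\lambda)^C$.

Write each $v_{xy}$ as an element of $\mathcal V_0$ plus the links between its successive approximations. At stage $q\ge1$ there are at most $(2^q\lambda)^{2C}$ links, each of length at most $3\cdot2^{-q}/\lambda$. Take $C'$ large. By (4), outside an event of probability $e^{-\lambda^2}$, every link at every stage $q$ contributes at most $C'q2^{-q}$. In that case $\mathcal E(Q)$ requires $|\langle v,\varepsilon\rangle|>\lambda-2C'$ for some $v\in\mathcal V_0$. Another application of (4) finishes the proof. □

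### One iteration

From here to the end of the proof of Theorem 3.2, we assume (K) and $\eta=\infty$. The *state* at $x$ is

$$
\theta_k(x)=(u_k(x),r_k(x))=N_k^{1/2}\big(\widehat f_k(x),\widehat s_k(x)\big).
$$

For $\theta=(u,r)$ let $K_\theta(\zeta)=K((u-\zeta)/(\lambda r))$. Then $w_k(x,y)=K_{\theta_{k-1}(x)}(u_{k-1}(y))$. With sums over $y\in U_k(x)$, put

$$
G_k(x)=N_k^{-1/2}\sum_yw_k(x,y)\varepsilon_y,\quad D_k(x)=N_k^{-1}\sum_yw_k(x,y),\quad R_k(x)=N_k^{-1}\sum_yw_k^2(x,y).
$$

Then

$$
\theta_k=\Psi(G_k,D_k,R_k),\qquad \Psi(G,D,R)=(G/D,\sqrt R/D).
$$

Since $D_k^2\le R_k\le D_k\le1$, we have $1\le r_k\le1/D_k$.

Let $Q$ be a block of level $k$. Its *test sets* are $I(Q)$ and the $U_k(x)$ with $x\in Q$. Its *test vectors* are the indicators $\mathbf 1_B$ of the test sets and, if $Q$ is dirty, also the vectors $\big(\mathbf 1_B(y)\phi(u_{k-1}(y))\big)_y$. Here $\phi$ is either $K_{\theta_{k-1}(x)}$ with $x\in Q$, or a ramp $\psi_v(\zeta)=\min\{1,(\zeta-v)_+\}$ with $v$ real. Test vectors are supported in $V(Q)$, have entries in $[0,1]$ and have norm at most $N_k^{1/2}$. They include the weight vectors $w_k(x,\cdot)$, $x\in Q$.

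Fix $\nu=1/(4+48\beta)$. Let $\Lambda(Q)$ be the smallest number $\Lambda\ge1$ such that

$$
|\langle w,\varepsilon\rangle|\le\Lambda N_k^{\nu/2}\|w\|^{1-\nu}\quad\text{for all test vectors }w\text{ of }Q. \tag{6}
$$

It is finite by the Cauchy–Schwarz inequality. On $Q$, (6) gives $|G_k|\le\Lambda(Q)R_k^{(1-\nu)/2}$, and hence

$$
|u_k|\le\Lambda(Q)D_k^{-(1+\nu)/2},\qquad |u_k|/r_k\le\Lambda(Q)D_k^{-\nu}. \tag{7}
$$

Define

$$
Z(Q)=1+\max_Q\frac{|u_k|}{r_k},\qquad M(Q)=\frac{2\Lambda(Q)}{\min_QD_k},\qquad
\Gamma(Q)=\max\Big\{Z(Q),\ \prod_{x\in Q}(1+|u_k(x)|)^{1/\#Q}\Big\}.
$$

The number $M(Q)\ge2$ bounds $\Lambda(Q)$ and $Z(Q)$. It also bounds $|G_k|$, $|u_k|$, $r_k$ and $1/D_k$ on $Q$.

For dirty $Q$, let $\Gamma_-(Q)$ be the maximum of $\Gamma(P)$ over the blocks $P\subset Q$ of level $k-1$. For clean $Q$, let $\Gamma_-(Q)=1$. Finally, put

$$
W(Q)=\max\{\Lambda(Q),\Gamma_-(Q)^{1/4}\}.
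$$

**Lemma 2** *For every block,*

$$
\Gamma\le C\Lambda\Gamma_-^{3/4},\qquad Z\le CW^{1+8\beta\nu},\qquad M\le CW^{1+8\beta}.
$$

**Proof.** On a clean block $D_k\ge1/\chi$, and (7) gives the claims. Let $Q$ be dirty. For $x,y\in Q$, condition (K) and $\lambda,r_{k-1}\ge1$ give

$$
w_k(x,y)\ge c_K\Big(1+\frac{|u_{k-1}(x)|}{r_{k-1}(x)}\Big)^{-\beta}(1+|u_{k-1}(y)|)^{-\beta}.
$$

Average over $y\in Q$ and bound the arithmetic mean below by the geometric mean. Since $\#Q\ge cN_k$, we get $D_k(x)\ge c\Gamma_-^{-2\beta}$. With (7), this yields

$$
Z\le C\Lambda\Gamma_-^{2\beta\nu},\qquad M\le C\Lambda\Gamma_-^{2\beta}.
$$

These imply the last two claims. As $2\beta\nu\le3/4$, it remains to bound the geometric mean in $\Gamma$.

Let $\pi_j$ be the proportion of $y\in Q$ with $u_{k-1}(y)\in[j,j+1)$. Two points in the same class give each other weight one. So $D_k\ge c\pi_j$ on class $j$. Apply the inequality $-\sum\pi_j\log\pi_j\le-\sum\pi_j\log\pi'_j$ with a probability vector $\pi'_j$ proportional to $(1+|j|)^{-5/4}$. It gives

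$$
\frac1{\#Q}\sum_{x\in Q}\log\frac1{D_k(x)}\le C+\frac54\sum_j\pi_j\log(1+|j|)\le C+\frac54\log\Gamma_-.
$$

By (7), the geometric mean of $1+|u_k|$ is at most $C\Lambda\Gamma_-^{5(1+\nu)/8}$. The exponent is at most $3/4$. □

### Clusters and cells

The *cluster* of a block $Q_0$ is the smallest family of blocks that contains $Q_0$ and all children of its dirty members. Each member is marked clean or dirty. If the cluster is explored from $Q_0$ by a fixed rule, the sequence of marks determines it. So there are at most $2^T$ possible marked clusters with $T$ members.

Fix one such marked family $\mathcal C$ with $T$ members, and let $\Omega$ be the event that it is the cluster of $Q_0$. The following objects depend only on $\mathcal C$ and are therefore nonrandom.

Let $S_l$ be the set of pixels within distance $2h_p$ of some member of level $p<l$. These sets increase with $l$, and $S_0=\emptyset$. Let $Q\in\mathcal C$ have level $k$. For $y\in V(Q)$, let $l(y)$ be the largest $l\le k$ with $y\notin S_l$. A *cell of $Q$ of depth $t$* is a nonempty set

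$$
J=P\cap\{y\in V(Q):l(y)=k-t\},
$$

where $P$ is a block of level $k-t$. The cells partition $V(Q)$, and

$$
J\cap S_{k-t}=\emptyset,\qquad \#J\le N_{k-t}. \tag{8}
$$

Let $n_t(Q)$ be the number of cells of $Q$ of depth $t$. Then

$$
\sum_{Q\in\mathcal C}n_t(Q)\le CT\qquad\text{for every }t\ge0. \tag{9}
$$

For $t=0$ this holds because $n_0(Q)\le C$. For $t\ge1$, the cell lies in $S_{l+1}\setminus S_l$ with $l=k-t$. So $P$ is within distance $2h_l$ of a member of its own level $l$. There are at most $CT$ such blocks $P$, and each meets $V(Q)$ for at most $C$ blocks $Q$ of level $l+t$. This proves (9).

Suppose now that $Q$ is marked dirty, and take $y$ in a cell $J$ of depth $t$. Let $P_p$ be the block of level $p$ containing $y$. Then $P_{k-1}\in\mathcal C$, and $P_{p-1}\in\mathcal C$ whenever $P_p$ is a dirty member. Going down to the first clean block, we obtain members $P_m\subset\dots\subset P_{k-1}$, of which only $P_m$ is clean. Since $y\in S_{m+1}$, we have $k-t\le m$. Therefore

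$$
J\subset P_m\subset\dots\subset P_{k-1},\qquad k-m\le t. \tag{10}
$$

### Short descriptions of the weights

For $Q\in\mathcal C$, write $Z_t(Q)$, $M_t(Q)$ and $W_t(Q)$ for the maxima of $Z$, $M$ and $W$ over $Q$ and its descendants in $\mathcal C$ of at most $t$ generations.

**Lemma 3** *Let $J$ be a cell of depth $t$ of a member $Q$ of level $k$. There is a map from finite binary strings to $\mathbb R^J$, called the decoder, with two properties.*

*(a) It depends on the sample only through the errors at pixels that lie outside $J$ and within distance $2h_k$ of $Q$.*

*(b) On $\Omega$, for every test vector $w$ of $Q$ and every integer $q\ge1$, some string of length at most*

$$
CZ_t(Q)\{q(t+1)\log_2M_t(Q)\}^C
$$

*is mapped to a vector within distance $2^{-q}N_{k-t}^{1/2}$ of $w|_J$.*

**Proof.** If $Q$ is marked clean, then on $\Omega$ the vector $w$ is the indicator of a ball. By (VC) and (8), $Cq$ bits suffice. So let $Q$ be marked dirty, with the chain (10). Write $Z$ and $M$ for $Z_t(Q)$ and $M_t(Q)$ rounded up to integers.

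*Step 1: splitting the recursion.* For $y\in J$ and $m<p<k$, define

$$
F_p(y,\theta)=\sum_{y'\in U_p(y)}\Big(\frac{\omega_{y'}\varepsilon_{y'}}{N_p^{1/2}},\ \frac{\omega_{y'}}{N_p},\ \frac{\omega_{y'}^2}{N_p}\Big),\qquad \omega_{y'}=K_\theta(u_{p-1}(y')).
$$

For $p=m$ use $\omega_{y'}=1$, so that the argument $\theta$ plays no role. On $\Omega$,

$$
\theta_p(y)=\Psi\big(F_p(y,\theta_{p-1}(y))\big),\qquad m\le p<k. \tag{11}
$$

Split the sum according to whether $y'\in I(P_p)$:

$$
F_p(y,\theta)=F_p^{\rm in}(\theta)+F_p^{\rm out}(y,\theta).
$$

By (I), the inner part is the same for all $y\in J$. Also by (I), the function $F_p^{\rm out}$ does not depend on the errors in $P_p\supset J$. This holds on the whole sample space, not only on $\Omega$. By (5), it involves only errors within distance $h_k$ of $J$, hence within $2h_k$ of $Q$.

The decoder may therefore evaluate $F_p^{\rm out}$ exactly. Only $F_p^{\rm in}$ has to be encoded. The estimates below are made on $\Omega$.

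*Step 2: smoothness.* Let $m<p<k$, and let $B$ be a test set of $P_p$. The children of $P_p$ belong to $\mathcal C$ and, by (10), are within $t$ generations of $Q$. Hence $|u_{p-1}|\le M$ on $B$. For $\phi\in C^2$ and $|\zeta|\le M$,

$$
\phi(\zeta)=\phi(-M)+\phi'(-M)(\zeta+M)_++\int_{-M}^M\phi''(v)(\zeta-v)_+\,dv .
$$

On this range each $(\zeta-v)_+$ is a sum of $2M$ ramps. Every test vector $w$ of $P_p$ satisfies $|\langle w,\varepsilon\rangle|\le MN_p^{1/2}$. Thus

$$
N_p^{-1/2}\Big|\sum_{y'\in B}\phi(u_{p-1}(y'))\varepsilon_{y'}\Big|\le CM^3\max_{0\le e\le2}\sup|\phi^{(e)}|. \tag{12}
$$

Put $z=(u-\zeta)/(\lambda r)$. Induction on $i'$ gives

$$
\partial_\zeta^e\partial_u^i\partial_r^{i'}K_\theta(\zeta)=\lambda^{-e-i}r^{-e-i-i'}\sum_{l=0}^{i'}c_l\,z^lK^{(e+i+l)}(z),\qquad \sum_l|c_l|\le(1+e+i+2i')^{i'}.
$$

Let $e\le2$, $r\ge1/2$ and $j=i+i'$. By (K), this derivative is at most $(j+2)^{C(j+2)}r^{-j}$ in absolute value. The same holds for $K_\theta^2$, because by Leibniz's rule $K^2$ obeys the derivative bounds of (K) with $s+1$ in place of $s$.

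Combine this with (12). For $r\ge1/2$, all derivatives of order $j\ge0$ of $F_p(y,\cdot)$ and of $F_p^{\rm in}$ are bounded by

$$
M^3(j+2)^{C(j+2)}r^{-j}. \tag{13}
$$

For $p=m$ both functions are constants with components bounded by $M$, so (13) holds as well.

*Step 3: encoding the inner part.* Let

$$
\Theta=\{(u,r):\ 1/2\le r\le2M,\ |u|\le2Zr\}.
$$

This set contains every point within $1/2$, in the maximum norm, of a true state $\theta_p(y)$ with $y\in J$ and $m\le p<k$. It is covered by at most $CZ\log_2M$ squares $[ir_0,(i+1)r_0]\times[r_0,2r_0]$, where $i$ is an integer and $r_0\in\{\frac12,1,2,\dots\}$. Rescale each square to unit size. Then (13) holds on it without the factor $r^{-j}$.

Given $0<\tau\le1/2$, put $j=\lceil4\log_2(M/\tau)\rceil$. Cut each unit square into squares of side $j^{-C'}$, with $C'$ a large integer constant. On each small square, the Taylor polynomial of degree $j-1$ has error at most

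$$
M^3(j+2)^{C(j+2)}(2j^{-C'})^j\le M^32^{-j}\le\tau/2 .
$$

Each component has at most $j^2$ coefficients. Recording each coefficient with $Cj\log j$ bits adds an error of at most $\tau/2$. So

$$
CZ\{\log_2(M/\tau)\}^C \tag{14}
$$

bits describe a function $\widetilde F_p^{\rm in}$ within $\tau$ of $F_p^{\rm in}$ on $\Theta$.

*Step 4: decoding.* The string starts with $Z,M,q$ in a self-delimiting code. It continues with the descriptions of $\widetilde F_p^{\rm in}$, $m\le p<k$. For each $y\in J$, the decoder runs (11) with $\widetilde F_p^{\rm in}+F_p^{\rm out}$ in place of $F_p$. If the string is malformed or an operation is undefined, it returns zero.

Let $e_p$ be the largest error, in the maximum norm, of the resulting states on $J$, and put $e_{m-1}=0$. If $e_{p-1}\le1/2$, then by (13) the argument of $\Psi$ is off by at most $\tau+CM^3e_{p-1}$. The true argument satisfies

$$
|G|\le M,\qquad M^{-1}\le D\le1,\qquad M^{-2}\le R\le1 .
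$$

Within distance $M^{-2}/2$ of it, $\Psi$ is $CM^3$-Lipschitz. As $M\ge2$, there is a constant $C_1$ such that

$$
e_p\le M^{C_1}(\tau+e_{p-1})\qquad\text{whenever}\quad\tau+e_{p-1}\le M^{-C_1}.
$$

There are at most $t$ steps. Choose $\tau=2^{-q}M^{-C_2(t+1)}$. For any prescribed constant $c_0>0$, a large enough $C_2$ gives $e_{k-1}\le c_02^{-q}$ by induction.

Finally, $w(y)=\mathbf 1_B(y)\phi(u_{k-1}(y))$, where $\phi$ is the constant one, a kernel $K_\theta$ with $\theta\in[-M,M]\times[1,M]$, or a ramp $\psi_v$. In the last case we may take $|v|\le M+1$ without changing $w$. These functions are $C$-Lipschitz in their argument and in their parameters. So $C(q+\log_2M)$ further bits specify $\phi$ to uniform accuracy $c_02^{-q}$. By (VC), another $Cq$ bits specify $\mathbf 1_B|_J$ to accuracy $c_02^{-q}\sqrt{\#J}$.

The decoder combines these approximations. For small $c_0$, its output has the required accuracy. Since $\log_2(M/\tau)\le Cq(t+1)\log_2M$, the bound on the length follows from (14). □

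### The cost of a cluster

For a cell $J$ of $Q$, let $\mathcal A_H$ consist of zero and the decoded strings of length at most $H$. Then $\#\mathcal A_H\le2^{H+1}$. Define

$$
\xi(Q,J)=\sup_{H\ge1}\ \max_{v\ne v'\in\mathcal A_H}\Big(\frac{|\langle v-v',\varepsilon|_J\rangle|}{\|v-v'\|}-3\sqrt H\Big)_+ ,
$$

where an empty maximum is zero. This variable depends only on errors within distance $2h_k$ of $Q$. Given the errors outside $J$, the sets $\mathcal A_H$ are fixed. So (4) gives, for $\zeta\ge0$,

$$
\boldsymbol P\big(\xi(Q,J)>\zeta\ \big|\ \varepsilon_y,\ y\notin J\big)\le\sum_{H\ge1}2\cdot4^{H+1}e^{-(3\sqrt H+\zeta)^2/2}\le e^{-\zeta^2/2}. \tag{15}
$$

We do not condition on $\Omega$ here. Let $\xi_t(Q)$ be the maximum of $\xi(Q,J)$ over the cells of depth $t$. Put $\rho=2^{-\nu/16}$ and

$$
\Xi=\sum_{t\ge0}\rho^t\sum_{Q\in\mathcal C}\xi_t(Q).
$$

**Lemma 4** *We have $\boldsymbol Ee^{c\Xi}\le e^{CT}$.*

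**Proof.** Fix $t$, and let $Q$ have level $k\ge t$. For lower levels $\xi_t(Q)=0$. By (8) and (15),

$$
\boldsymbol E\big(e^{\xi_t(Q)}\ \big|\ \varepsilon_y,\ y\in S_{k-t}\big)\le\max\{1,Cn_t(Q)\}\le e^{Cn_t(Q)}. \tag{16}
$$

Divide $\mathcal C$ into at most $C(t+1)$ groups with two properties. Within a group, all levels are congruent modulo $t+1$. Within a group, blocks of the same level $k$ are more than $4h_k$ apart.

Consider one group, and let $k$ be its highest level. Its members of lower level $k'\le k-t-1$ have variables $\xi_t$ determined by the errors in $S_{k'+1}\subset S_{k-t}$. Its members of level $k$ have variables that depend on disjoint sets of errors. These variables are therefore conditionally independent given the errors in $S_{k-t}$. Apply (16) to them, and repeat at the next lower level. By (9),

$$
\boldsymbol E\exp\Big\{\sum_{Q\text{ in the group}}\xi_t(Q)\Big\}\le e^{CT}.
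$$

Now $\Xi$ is a combination of such group sums with nonnegative coefficients, whose total is at most $C\sum_t(t+1)\rho^t<\infty$. Convexity of the exponential function gives the claim. □

**Lemma 5** *On $\Omega$, we have $\sum_{Q\in\mathcal C}M(Q)^\kappa\le C(T+\Xi)$.*

**Proof.** Let $w$ be a test vector of $Q$, and let $J$ be a cell of depth $t$ with $w|_J\ne0$. Put $N=N_{k-t}$, and choose $q_0\ge0$ with

$$
2^{-q_0-1}<N^{-1/2}\|w|_J\|\le2^{-q_0}.
$$

Let $v_{q_0}=0$. For $q>q_0$, let $v_q$ be the approximation from Lemma 3. Write the length bound of that lemma as $H_0q^C$. Both $v_q$ and $v_{q-1}$ belong to $\mathcal A_{\lceil H_0q^C\rceil}$, and $\|v_q-v_{q-1}\|\le3\cdot2^{-q}N^{1/2}$. Summing the increments gives

$$
\Big|\sum_{y\in J}w(y)\varepsilon_y\Big|\le CN^{1/2}\sum_{q>q_0}2^{-q}\big(\xi_t(Q)+H_0^{1/2}q^C\big)
\le C\big(\xi_t(Q)+H_0^{1/2}\big)N^{\nu/2}\|w\|^{1-\nu}.
$$

The choice of $\nu$ makes $\frac12(1+8\beta\nu)+\nu(1+8\beta)=\frac34$. So Lemma 2 yields

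$$
H_0^{1/2}\le C(t+1)^CZ_t(Q)^{1/2}M_t(Q)^\nu\le C(t+1)^CW_t(Q)^{3/4}.
$$

Add up the cells and use $N_{k-t}\le C2^{-t}N_k$. By the definition (6),

$$
\Lambda(Q)\le1+C\sum_t2^{-\nu t/2}n_t(Q)\big\{\xi_t(Q)+(t+1)^CW_t(Q)^{3/4}\big\}.
$$

Raise this to the power $1/8$. Use subadditivity and Young's inequality in the form $(n_t\zeta)^{1/8}\le n_t+\zeta^{1/7}$. For $n_t\ge1$ we also have $\xi_t^{1/7}\le n_t+\xi_t$. Therefore

$$
\Lambda(Q)^{1/8}\le1+C\sum_t\rho^t\big\{n_t(Q)+\xi_t(Q)+(t+1)^CW_t(Q)^{3/28}\big\}.
$$

A given block enters the maximum $W_t(Q)$ for at most $C(t+1)$ blocks $Q$. Summing over $\mathcal C$ and using (9), we obtain

$$
\sum_{\mathcal C}\Lambda^{1/8}\le C(T+\Xi)+C\sum_{\mathcal C}W^{3/28}. \tag{17}
$$

Next, Lemma 2 and Young's inequality give $\Gamma^{1/32}\le C\Lambda^{1/8}+\frac12\Gamma_-^{1/32}$. The blocks that define $\Gamma_-(Q)$ for a dirty member $Q$ belong to $\mathcal C$, and each is contained in only one block of the next level. Thus

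$$
\sum_{\mathcal C}\Gamma_-^{1/32}\le T+\sum_{\mathcal C}\Gamma^{1/32}\le T+C\sum_{\mathcal C}\Lambda^{1/8}+\frac12\sum_{\mathcal C}\Gamma_-^{1/32}.
$$

Since $\Lambda\ge1$, it follows that $\sum W^{1/8}\le C\sum\Lambda^{1/8}$. Combine this with (17). As $3/28<1/8$, we get

$$
\sum_{\mathcal C}W^{1/8}\le C(T+\Xi)+\frac12\sum_{\mathcal C}W^{1/8}.
$$

All sums are finite, and $M^\kappa\le CW^{1/8}$ by Lemma 2. The claim follows. □

### Proofs of the results of Section 3

**Proof of Theorem 3.2.** Fix a block $Q_0$ of level $k$. By Lemmas 4 and 5, every possible cluster satisfies

$$
\boldsymbol E\Big[\mathbf 1_\Omega\exp\Big\{c\sum_{Q\in\mathcal C}M(Q)^\kappa\Big\}\Big]\le e^{CT}. \tag{18}
$$

The constants do not depend on $n$, $k$ or $\lambda$.

If $T\ge2$, at least $cT$ members are dirty, because every member other than $Q_0$ is a child of a dirty one. For a dirty block $Q$ of level $p$, there are $x,y\in V(Q)$ with

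$$
|u_{p-1}(x)-u_{p-1}(y)|>\lambda r_{p-1}(x)\ge\lambda .
$$

So $Q$ has a child with $M>\lambda/2$. A block is a child of at most $C$ blocks. Hence, on $\Omega$ and for $T\ge2$,

$$
\sum_{\mathcal C}M^\kappa\ge\tfrac12M(Q_0)^\kappa+c\lambda^\kappa T .
$$

Insert this in (18) and sum over the at most $2^T$ clusters of each size $T$. The cluster with $T=1$ is covered by (18) directly. Let $T_0$ be the size of the actual cluster. For $\lambda$ larger than a constant, we obtain

$$
\boldsymbol E\exp\{cM(Q_0)^\kappa\}\le C,\qquad \boldsymbol P(T_0\ge j)\le\exp(-c\lambda^\kappa j),\quad j\ge2. \tag{19}
$$

The window $U_k(x)$ meets at most $C$ blocks of level $k$, and $|u_k|\le M(Q_0)$ on $Q_0$. So the first bound in (19) proves (ii).

Suppose that $Q_0$ is dirty and $T_0<j$. Take a dirty member $Q$ of lowest level $p$. All its children are clean. So on $V(Q)$ the estimates of iteration $p-1$ are plain means, with $\widehat s_{p-1}=N_{p-1}(\cdot)^{-1/2}$. Hence $\mathcal E(Q)$ occurs. The block $Q$ is fewer than $j$ generations below $Q_0$, which leaves at most $C^j$ possibilities. With $j=\lceil\lambda^{2-\kappa/2}\rceil$, Lemma 1 and (19) give

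$$
\boldsymbol P(Q_0\text{ is dirty})\le\exp\Big\{C\lambda^{2-\kappa/2}-\frac{\lambda^2}{2+2\chi}\Big\}+\exp(-c\lambda^{2+\kappa/2}). \tag{20}
$$

Sum over the blocks that meet $U_k(x)$. Since $1\le\chi\le C$, this proves (i) for a suitable $\lambda_0$.

For (iii), note that $\widehat f_k=\bar f_k$ on a clean block. On any block $Q_0$, (6) gives $N_k^{1/2}|\bar f_k|\le\chi\Lambda(Q_0)$. Therefore

$$
N_k\,\boldsymbol E\max_{Q_0}|\widehat f_k-\bar f_k|^2\le C\,\boldsymbol E\big[M(Q_0)^2\mathbf 1(Q_0\text{ is dirty})\big]
\le C\lambda^{6/\kappa}\boldsymbol P(Q_0\text{ is dirty})+Ce^{-c\lambda^3}.
$$

In the last step we split at $M(Q_0)=\lambda^{3/\kappa}$ and used (19). Apply (20), sum over the blocks that meet $U_k(x)$, and enlarge $\lambda_0$. □

**Proof of Corollary 3.3.** For $\eta=\infty$, take $k=k^*$ in (i) and (iii). The risk bound follows from $\boldsymbol E\bar Y^2\le1/n$ and Minkowski's inequality.

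For finite $\eta$, consider first the run without control. By (19) and a union bound over at most $Cn$ blocks, $|u_k(x)|\le\eta/2$ for all $k$ and $x$, except with probability $Cn\exp(-c\eta^\kappa)$. In that case, for $k'<k$,

$$
|\widehat f_k(x)-\widehat f_{k'}(x)|\le\eta N_{k'}^{-1/2}\le\eta\widehat s_{k'}(x).
$$

Moreover, all arguments of $K$ lie in $[-\eta,\eta]$. By induction on $k$, neither the control step nor the truncation of $K$ changes the run. □

**Proof of Proposition 3.1.** Lemma 1 does not involve the kernel. In case (i), the probability that some $\mathcal E(Q)$ occurs is at most $Cn\exp(C\lambda-\lambda^2/4)\to0$.

The control tests are handled as in Polzehl and Spokoiny (2000). For $k'<k$, the coefficient vector of $\bar f_k(x)-\bar f_{k'}(x)$ has squared norm $N_{k'}^{-1}-N_k^{-1}$. By (4), the plain means pass all control tests except with probability $2n(k^*)^2e^{-\eta^2/2}$. This tends to zero because $k^*\le C\log n$. Outside both exceptional events, induction on $k$ gives (i).

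For (ii), note that $h_1>1/L$. For $L\ge2$ the grid contains at least $n/3$ disjoint pairs of adjacent points. Independently for each pair, $w_1<1$ with probability $2\Phi(-\lambda/\sqrt2)$. For large $n$ this is at least $n^{-1+\delta/5}$. □

**Proof of Proposition 3.4.** Choose $y$ on a coordinate axis through $x$ with $2h_{k-1}<|x-y|\le h_k$. The windows $U_{k-1}(x)$ and $U_{k-1}(y)$ are disjoint. So $|\bar f_{k-1}(x)-\bar f_{k-1}(y)|>\lambda N_{k-1}^{-1/2}$ with probability $2\Phi(-\lambda/\sqrt2)$.

On this event, either $w_k(x,y)<1$, or some weight of iteration $k-1$ at $x$ or at $y$ is smaller than one. One of these three events has probability at least $\frac23\Phi(-\lambda/\sqrt2)$. By periodicity, the failure probability does not depend on the center of the window. □

**Proof of Proposition 3.5.** For $x\in A^\circ_{m,k}$, the locality stated with (5) shows that $w_k(x,\cdot)$, $\widehat f_k(x)$ and $\widehat s_k(x)$ are the same as for the constant image $a_m$ with the same errors. The risk bound follows from Theorem 3.2(iii) and Minkowski's inequality.

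By Theorem 3.2(i), except with probability $2\gamma$, both $\widehat f_k(x)$ and $\widehat f_k(y)$ are plain means and $\widehat s_k(x)=\sigma N_k(x)^{-1/2}$. The coefficient vector of $\bar f_k(x)-\bar f_k(y)$ has squared norm at most $(1+\chi)/N_k(x)$. The one-sided form of (4) gives $|\bar f_k(x)-\bar f_k(y)|\ge|a_1-a_2|/2$, except with probability $\exp\{-\Delta^2/(8+8\chi)\}$. The claim follows because $K$ is even and nonincreasing on $[0,\infty)$. □

**Verification of (K) for the kernel (3).** Monotonicity and the lower bound are immediate. Let $\zeta>1$. On a complex disc of radius $c(\zeta-1)$ around $\zeta$, with $c$ small, we have $\operatorname{Re}(z^2-1)^{-p}\ge\frac12(\zeta^2-1)^{-p}$. For $j\ge1$, Cauchy's estimate gives

$$
|K^{(j)}(\zeta)|\le j!\,\{c(\zeta-1)\}^{-j}\exp\{-\tfrac\tau2(\zeta^2-1)^{-p}\}.
$$

This tends to zero as $\zeta\downarrow1$, so $K$ is smooth. For $\zeta\ge2$ the bound is at most $j!\,C^j(1+\zeta)^{-j}$. For $1<\zeta<2$, the inequality $e^{-v}\le j!\,v^{-j}$ shows that it is at most $(j!)^2C^j$. So (K) holds for large $s$. □
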